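# The Price of Dual Geometry in Weakly-Convex Strongly-Concave Min-Max Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Restarted stochastic gradient methods find a nearly $\epsilon$-stationary point of a nonsmooth weakly-convex strongly-concave (WCSC) min-max problem in $\widetilde O(1/\epsilon^4)$ iterations when both variables are Euclidean. The dual variable, however, often comes with its own norm. This raises two questions: (i) does strong concavity give a dimension-free speedup in *every* norm; (ii) if so, is the complexity still $1/\epsilon^4$? We show that the worst-case oracle complexity is $\Theta(1/\epsilon^5)$, with no logarithmic gap, for a Euclidean primal variable and bounded gradients. For the upper bound, a restarted method needs $O(1/\epsilon^5)$ stochastic gradients in any finite-dimensional dual norm. It uses a prox-function whose computational cost is not counted. For the lower bound, there are high-dimensional norms in which every randomized algorithm needs $\Omega(1/\epsilon^5)$ queries, even with exact values and subgradients. This holds for small $\epsilon$ when $\rho\Delta\le B_1^2$, where $\rho$ is the weak convexity parameter, $\Delta$ the initial gap and $B_1$ the primal gradient bound. Under the same conditions, the complexity over norms with prox constant at most $\epsilon^{-a}$, $0<a\le1$, is of order $1/\epsilon^{4+a}$.

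## 1 Introduction

We study the first-order oracle complexity of

$$\min_{x\in X}\max_{y\in Y} f(x,y),\tag{1}$$

where $f$ is weakly convex in $x$, strongly concave in $y$, and possibly nonsmooth. The variable $x$ is Euclidean, while strong concavity and gradients in $y$ are measured in an **arbitrary norm**.

This distinction is natural in applications. In distributionally robust optimization [9], $x$ is a model and $y$ is a distribution over examples. A Kullback–Leibler penalty on $y$ is strongly convex in the $\ell_1$ norm, and bounded losses give dual gradients that are bounded in $\ell_\infty$. Converting these constants to the Euclidean norm costs a factor equal to the number of examples. Other uncertainty sets lead to other norms.

The Euclidean case is well developed. Yan et al. [16, 17] proved a complexity of $\widetilde O(1/\epsilon^4)$ for a restarted method without smoothness or special structure. Hu et al. [5] obtained $O(1/\epsilon^4)$ with a single loop when $\nabla_yf$ is Lipschitz in $x$. Lin et al. [8] proved $\widetilde O(1/\epsilon^6)$ for two-timescale gradient descent ascent.

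For other norms two tools are available. The mirror descent method of Rafique et al. [12] uses only concavity and needs $\widetilde O(1/\epsilon^6)$ iterations. The multistage method of Juditsky and Nesterov [6] exploits strong convexity in any norm, but its cost is proportional to a *prox constant* $\Lambda$, which can grow linearly with the dimension. **In this paper**, we show that strong concavity alone always gives $O(1/\epsilon^5)$. The key observation is that a strongly concave Lipschitz objective certifies the existence of a prox-function on $Y$. On a ball of radius $R$ this function has range $O(R)$, in place of the Euclidean $O(R^2)$.

Existing lower bounds do not explain this exponent. Those for nonconvex stochastic minimization [1] and for min-max problems [7, 19, 15, 18, 20] concern smooth Euclidean classes, and under strong concavity they do not exceed order $1/\epsilon^4$. **Our main result** is that $1/\epsilon^5$ cannot be improved. We build an objective, smooth in $x$, in which the primal variable must make $1/\epsilon^2$ moves. Each move is revealed only after $1/\epsilon^3$ queries on a new dual subproblem. The difficulty is to fit all these subproblems into one dual variable without losing strong concavity or increasing the Lipschitz constant. To our knowledge, neither bound was known. Table 1 summarizes the comparison.

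**Table 1:** Oracle complexity of finding a nearly $\epsilon$-stationary point without smoothness.

| Dual norm | Works | Restrictions | Complexity |
|---|---|---|---|
| Euclidean | [16, 17] | None | $\widetilde O(1/\epsilon^4)$ |
| Euclidean | [5] | $\nabla_yf$ Lipschitz in $x$ | $O(1/\epsilon^4)$ |
| General | [12] | Given prox-function; uses only concavity | $\widetilde O(1/\epsilon^6)$ |
| Any | Theorem 2 | Cost of prox steps not counted | $O(1/\epsilon^5)$ |
| Worst case | Theorem 3 | $\rho\Delta\le B_1^2$, small $\epsilon$ | $\Omega(1/\epsilon^5)$ |
| Worst case with $\Lambda\le\epsilon^{-a}$, $0<a\le 1$ | Corollary 1 | Those of Theorems 2 and 3 | $\Theta(1/\epsilon^{4+a})$ |

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm. The set $X$ is closed and convex. The set $Y$ is a compact convex subset of a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Balls are denoted by $\mathcal B(\cdot,R)$. The letters $c,C$ denote positive universal constants.

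A function $g$ is $\mu$-strongly convex if $\tau\mapsto g(a+\tau h)-\frac\mu2\tau^2\|h\|^2$ is convex on every segment of its domain. It is $\rho$-weakly convex if $g+\frac\rho2|\cdot|^2$ is convex. Subgradients are taken relative to the feasible set, so they include its normal cone. Let $\psi(x)=\max_{y\in Y}f(x,y)$.

**Definition 1.** A point $x$ is *nearly $\epsilon$-stationary* if some $z\in X$ satisfies $|z-x|\le\epsilon/\rho$ and $\mathrm{dist}(0,\partial\psi(z))\le\epsilon$.

**Definition 2.** A norm has *prox constant at most $\Lambda$* if its unit ball carries a lower semicontinuous $1$-strongly convex function whose range (supremum minus infimum) is at most $\Lambda$. The value $\Lambda=\infty$ imposes no restriction.

One can take $\Lambda=1/2$ for the Euclidean norm and $\Lambda=O(\log m)$ for $\ell_1^m$. John's theorem gives $\Lambda=m/2$ for any norm in dimension $m$.

**Assumption 1.** A point $x_0\in X$ with $\psi(x_0)-\inf_X\psi\le\Delta$ is given.

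**Assumption 2.** (1) $f(\cdot,y)$ is $\rho$-weakly convex and $B_1$-Lipschitz. (2) $f(x,\cdot)$ is $\lambda$-strongly concave and $B_2$-Lipschitz in $\|\cdot\|$. (3) At a query $(x,y)\in X\times Y$, the oracle returns $(\mathcal G_x,\mathcal G_y)$ with $|\mathcal G_x|\le B_1$ and $\|\mathcal G_y\|_*\le B_2$. Their conditional means are a subgradient in $x$ and a supergradient in $y$.

Algorithms know $X$, $Y$, the norm and the parameters. All bounds are expressed through

$$\kappa_0=\frac{\rho\Delta}{\epsilon^2},\qquad \kappa_1=\frac{B_1^2}{\epsilon^2},\qquad \kappa_2=\frac{\rho B_2^2}{\lambda\epsilon^2}.$$

## 3 Restarted Stochastic Gradient Methods for General Dual Norms

The proofs for this section are in Appendix A.

**Proximal Subproblems.** For a center $\bar x\in X$, let

$$\hat f(x,y)=f(x,y)+\rho|x-\bar x|^2,\qquad \hat X=X\cap\mathcal B(\bar x,B_1/\rho).$$

On $\hat X$, the function $\hat f$ is $\rho$-strongly convex in $x$, with stochastic subgradients bounded by $3B_1$. Put $b_1=3B_1/\sqrt\rho$ and $b_2=B_2/\sqrt\lambda$. Let $\mathrm{Gap}(x,y)=\max_{Y}\hat f(x,\cdot)-\min_{\hat X}\hat f(\cdot,y)$.

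Algorithm 1 follows the shrinking-ball schemes of [6, 16]. What changes is the choice of prox-function.

**Lemma 1.** *Suppose Assumption 2 holds and the norm has prox constant at most $\Lambda$. For any $y\in Y$ and $R>0$, one can choose, without oracle calls, a lower semicontinuous $1$-strongly convex function on $Y\cap\mathcal B(y,R)$ with range at most $R^2\min\{\Lambda,\,2B_2/(\lambda R)\}$.*

*Remark.* Deducing the existence of a good mirror map from the problem class is in the spirit of [13]. Finding such a map can be expensive in general. If $f$ contains a known strongly concave Lipschitz regularizer, its negative can be used.

**Algorithm 1** Restarted dual averaging, with inputs $\bar x,\hat\epsilon,\hat\delta$

1. Set $x^1=\bar x$, any $y^1\in Y$, $e_1=(b_1^2+b_2^2)/2$ and $S=\max\{0,\lceil\log_2(e_1/\hat\epsilon)\rceil\}$.
2. For $s=1,\dots,S$:
   - Set $U=\hat X\cap\mathcal B(x^s,2\sqrt{e_s/\rho})$ and $V=Y\cap\mathcal B(y^s,2\sqrt{e_s/\lambda})$. Let $h$ be the function of Lemma 1 on $V$.
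   - Set $\Lambda_s=\min\{\Lambda,b_2/\sqrt{e_s}\}$, $\delta_s=2^{s-S-1}\hat\delta$ and $T_s=\lceil 48^2\,[b_1^2+b_2^2\Lambda_s+(b_1^2+b_2^2)\ln(2/\delta_s)]/e_s\rceil$.
   - Set $\eta_x=\sqrt{2e_s/(\rho T_s)}/(3B_1)$ and $\eta_y=\sqrt{4e_s\Lambda_s/(\lambda T_s)}/B_2$.
   - For $t=1,\dots,T_s$, compute the points below and query stochastic gradients $\hat{\mathcal G}_{x,t},\hat{\mathcal G}_{y,t}$ of $\hat f$ at $(x_t,y_t)$:
   $$x_t=\arg\min_{x\in U}\ \eta_x\sum_{i<t}\langle\hat{\mathcal G}_{x,i},x\rangle+\tfrac12|x-x^s|^2,\qquad y_t=\arg\min_{y\in V}\ -\eta_y\sum_{i<t}\langle\hat{\mathcal G}_{y,i},y\rangle+h(y).$$
   - Let $(x^{s+1},y^{s+1})$ be the average of the $(x_t,y_t)$, and set $e_{s+1}=e_s/2$.
3. Return $(x^{S+1},y^{S+1})$.

**Lemma 2.** *With conditional probability at least $1-\delta_s$, stage $s$ gives $\hat f(x^{s+1},y)-\hat f(x,y^{s+1})\le e_s/2$ for all $(x,y)\in U\times V$.*

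**Lemma 3.** *If $\mathrm{Gap}(x^s,y^s)\le e_s$ and the event of Lemma 2 holds, then $\mathrm{Gap}(x^{s+1},y^{s+1})\le e_s/2$.*

Lemma 3 is the best-response localization of [16, 17], which does not need an inner product.

**Theorem 1.** *Under Assumption 2, Algorithm 1 returns a pair with $\mathrm{Gap}\le\hat\epsilon$ with probability at least $1-\hat\delta$. Its number of oracle calls is at most*

$$\frac C{\hat\epsilon}\Big[b_2^2\min\{\Lambda,b_2/\sqrt{\hat\epsilon}\}+(b_1^2+b_2^2)\ln(2/\hat\delta)\Big].$$

**WCSC Problems.** The outer loop is the proximally guided scheme of [3, 12].

**Algorithm 2** Proximal outer loop

1. Set $\hat\epsilon=\epsilon^2/(32\rho)$, $J=\lceil\Delta/\hat\epsilon\rceil$ and $\bar x_0=x_0$.
2. For $j=0,\dots,J-1$, let $\bar x_{j+1}$ be the primal output of Algorithm 1 with inputs $\bar x_j,\hat\epsilon,\delta/J$.
3. Return the $\bar x_j$, $j<J$, that minimizes $|\bar x_{j+1}-\bar x_j|$.

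**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $\kappa_0\ge1$, and the norm has prox constant at most $\Lambda\in(0,\infty]$. Algorithm 2 returns a nearly $\epsilon$-stationary point with probability at least $1-\delta$. Its number of oracle calls is at most*

$$C\kappa_0\Big[\kappa_2\min\{\Lambda,\sqrt{\kappa_2}\}+(\kappa_1+\kappa_2)\ln(2\kappa_0/\delta)\Big].\tag{2}$$

## 4 A Matching Lower Bound

We use hidden random directions that are revealed one at a time, as in [11, 14, 2]. A dual chain is placed between consecutive primal directions, as in [7, 19]. The new parts are the dual regularizer and the way the chains are combined. The proofs are in Appendix B.

**A Regularizer That Hides Its Coordinates.** Let $k=2^p$ and $K=k^{2/3}$. On $\mathbb R^k$, let $E_m$ average over consecutive blocks of length $2^m$ for $0\le m\le p$, and let $E_{p+1}=0$. Define

$$A=\sum_{m=0}^p2^{-m/3}(E_m-E_{m+1}),\qquad \mathcal L=\Big\{\ell:\ \sum_{i\le j}|\ell_i|^{3/2}+\Big|\sum_{i\le j}\ell_i\Big|^{3/2}\le4j\ \text{ for all }j\le k\Big\},$$

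$$\mathcal R(t)=\tfrac12\langle At,t\rangle+\max_{\ell\in\mathcal L}\langle\ell,t\rangle .$$

**Lemma 4.**

*(i) On $[-1,1]^k$, $\mathcal R$ is $\frac1{40}$-strongly convex and $5K$-Lipschitz in $\|\cdot\|_3$.*

*(ii) $\mathcal R\ge0=\mathcal R(0)$ and $\mathcal R(\mathbf 1)\le4K$.*

*(iii) If $t\in[-1,1]^k$ vanishes on all coordinates $i\ge j$, and $h$ is supported on $i>j$, then $\mathcal R(t+h)\ge\mathcal R(t)$.*

*Remark.* The function $\frac12|t|^2$ also satisfies (i) and (iii), but its value at $\mathbf 1$ is $k/2$. The saving of a factor $k^{1/3}$ is the source of the extra $1/\epsilon$.

**One Dual Chain.** Let $r\ge1$ and $n=rk$. Split $\{1,\dots,n\}$ into $r$ consecutive groups $I$ of size $k$. For $w=(w_1,\dots,w_n)\in(\mathbb R^d)^n$, and likewise for vectors in $\mathbb R^n$, set

$$\|w\|^2=\frac1r\sum_I\Big(\sum_{i\in I}|w_i|^3\Big)^{2/3}.$$

Let $W=\{w:|w_i|\le1\text{ for all }i\}$. Hölder's inequality gives

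$$\max_W\|w\|=k^{1/3},\qquad \max_i|w_i|\le\sqrt r\,\|w\|,\qquad \frac1r\sum_i|w_i|\le K\|w\|,\qquad \|w\|^2\le\frac1r\sum_i|w_i|^2\le k^{1/3}\|w\|^2.\tag{3}$$

Let $\varphi(t)=\frac1r\sum_I\mathcal R(t_I)$. For $0\le j\le n$, let $\varphi_j(t_1,\dots,t_j)$ be the minimum of $\varphi$ over $t_{j+1},\dots,t_n\in[-1,1]$. Given unit vectors $u=(u_1,\dots,u_n)$, write $t_i=\langle u_i,w_i\rangle$. Put $\sigma=1/(100n^4)$ and define

$$P(w)=\frac1r\sum_i\Big[|w_i|^2-\big(|t_i|-\tfrac1{2n}\big)_+^2\Big],\qquad \Phi_j(w)=\varphi_j(t_1,\dots,t_j)+\frac1n\sum_{i\le j}\Big(|t_i|-\frac1{4n^2}\Big),$$

$$F(w)=P(w)+\max_{0\le j\le n}\Phi_j(w),\qquad \nu(w)=\min_{1\le i\le n}(t_i+3\sigma i),\qquad \zeta(w)=(t_n-2\sigma)_+ .$$

We fix *canonical* sub- and supergradients as follows. In each maximum or minimum, take the smallest active index. Use derivative $0$ at the kinks of $|\cdot|$ and $(\cdot)_+$. For $\varphi_j$, take the subgradient of least Euclidean norm among those of dual norm at most $5K$. Such subgradients exist because $\varphi_j$ is convex and $5K$-Lipschitz.

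**Lemma 5.**

*(i) $F$ is $\frac1{80}$-strongly convex on $W$, and its canonical subgradients have dual norm at most $8K$. Moreover, $0\le F\le8k$ and $F(u)\le6K$.*

*(ii) Suppose $|t_i|\le\sigma$ for all $i\ge j$, where $1\le j\le n$. Then the values and canonical gradients of $F$ and $\nu$ at $w$ do not change when $u_{j+1},\dots,u_n$ are replaced by $0$. If all $|t_i|\le\sigma$, those of $F$ do not change when every $u_i$ is replaced by $0$.*

**Combining the Chains.** On the probability simplex of $\mathbb R^N$, let $\Omega(\pi)=\sum_l(\pi_l+\frac1N)\ln(\pi_l+\frac1N)$. The next lemma uses dilation, as in [4]. When $y_l=\pi_lw_l$ and $\pi_l=0$, we take $w_l=0$.

**Lemma 6.** *For $l\le N$, let $W_l\ni0$ be a compact convex set contained in $\mathcal B(0,b)$ in some normed space. Let $h_l$ be continuous, subdifferentiable and $\mu$-strongly convex on $W_l$, with $\mu\le1$. On the set $\{(\pi,y):\pi\text{ in the simplex},\ y_l=\pi_lw_l,\ w_l\in W_l\}$, the function*

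$$\mathcal H(\pi,y)=\sum_l\pi_lh_l(w_l)+b^2\Omega(\pi)$$

*is $\frac\mu{10}$-strongly convex in the norm $b\|\pi\|_1+\sum_l\|y_l\|$. If $p_l\in\partial h_l(w_l)$, then $\mathcal H$ has a subgradient with $y_l$-part $p_l$ and $\pi_l$-part $h_l(w_l)-\langle p_l,w_l\rangle+b^2\partial_l\Omega(\pi)$.*

**The Hard Instance.** Let $N\ge3$ and $L=\ln N$, and assume $L\le\sqrt{Kr}$. Fix nondecreasing $C^2$ functions with bounded first and second derivatives as follows:

- $\omega=0$ on $(-\infty,1]$ and $\omega=1$ on $[2,\infty)$.
- $\beta$ takes values in $[0,1]$, and $\beta'=\frac14$ on $[-1,1]$.
- $\xi=0$ on $[-\frac12,\frac12]$, $\xi'\ge1$ on $(-\infty,-1]\cup[1,2]$, and $\xi$ is constant on $[3,\infty)$.
- $\chi(z)=z$ on $[0,1]$, and $\chi$ is constant on $[2,\infty)$.

For each $l\le N$, take unit vectors $u_{l,1},\dots,u_{l,n},v_l\in\mathbb R^d$. Let $F_l,\nu_l,\zeta_l$ be the functions above, built from the $u_{l,i}$. For $x=(x_1,\dots,x_N)\in(\mathbb R^d)^N$, write $s_l=\langle v_l,x_l\rangle$, with the conventions $\omega(s_0)=1$ and $\omega(s_{N+1})=0$. Define

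$$D_l(s)=\sum_{i<l}(1-\omega(s_i))+\sum_{i\ge l}\omega(s_i),\qquad \Gamma_l(s)=L\,\chi(D_l(s)/L),$$

$$g_l(s,w)=-F_l(w)+K\big[20\,\omega(s_{l-1})\nu_l(w)-\beta(s_l)\zeta_l(w)-42\,\Gamma_l(s)\big].$$

Since $|\nu_l|\le2$ and $0\le\zeta_l\le1$, there is a universal $C_1$ with $|\partial g_l/\partial s_i|\le C_1K$ for all $i,l$. Set

$$f_0(s)=-4(C_1+1)K\sum_{i=1}^N\big[\xi(s_i)+\omega(s_{i+1})\beta(s_i)\big],$$

$$f\big(x,(\pi,y)\big)=f_0(s)+\sum_{l=1}^N\pi_l\,g_l(s,w_l)-K\Omega(\pi).\tag{4}$$

The set $Y$ and its norm are those of Lemma 6, with $W_l=W$ and $b=k^{1/3}$. They do not depend on the hidden vectors. The oracle returns $f$, $\nabla_xf$, and the supergradient that Lemma 6 builds from the canonical ones.

The three terms in the bracket of $g_l$ have separate roles. The first starts chain $l$ once $s_{l-1}$ is large. The second reveals $v_l$ once chain $l$ is complete. The third keeps the best response $\pi$ concentrated on the current chain. Truncating this penalty at order $\ln N$ is what avoids a logarithmic loss.

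**Lemma 7.** *For $x\in(\mathbb R^d)^N$ and $x_0=0$, the instance (4) satisfies Assumptions 1 and 2 with*

$$\rho^\circ=CK,\quad B_1^\circ=CK\sqrt N,\quad\Delta^\circ=CKN,\quad\lambda^\circ=\tfrac1{800},\quad B_2^\circ=CK\sqrt r,$$

*where $C\ge1$. The gradient $\nabla_xf$ is $\rho^\circ$-Lipschitz in $x$. The dual-variable norm has prox constant at most $C(k^{1/3}+\ln N)$.*

Let $\epsilon^\circ=K/40$, and let $X$ be the ball of radius $R_X=2(B_1^\circ+\epsilon^\circ)/\epsilon^\circ$ around $0$.

**Lemma 8.** *No $x\in X$ with $|s_N|\le\sigma$ is nearly $\epsilon^\circ$-stationary.*

**Lemma 9.** *Let $M=N(n+1)$ and $d\ge2R_X^2\sigma^{-2}\ln(20M^2)$. Draw the hidden vectors independently and uniformly from the unit sphere. Any randomized algorithm making fewer than $M$ queries outputs a point with $|s_N|\le\sigma$ with probability at least $9/10$.*

**Theorem 3.** *There are universal constants $c,C>0$ with the following property. Suppose*

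$$C\le\kappa_0\le\kappa_1\qquad\text{and}\qquad\min\{\Lambda,\sqrt{\kappa_2}\}\ge C\ln\kappa_0 .$$

*Then there are sets $X,Y$, a norm with prox constant at most $\Lambda$, and a distribution over problems satisfying Assumptions 1 and 2 such that any randomized algorithm making at most*

$$c\,\kappa_0\,\kappa_2\min\{\Lambda,\sqrt{\kappa_2}\}$$

*queries finds a nearly $\epsilon$-stationary point with probability at most $1/10$. The oracle is exact and also returns function values. The gradient $\nabla_xf$ is $\rho$-Lipschitz in $x$, and the dimensions are polynomial in $\kappa_0$ and $\kappa_2$.*

Theorems 2 and 3 together give the following.

**Corollary 1.** *Fix $\rho,\lambda,B_1,B_2,\Delta$ with $\rho\Delta\le B_1^2$, and require success probability $1/2$. For all sufficiently small $\epsilon$, the worst-case oracle complexity over all finite-dimensional dual norms is*

$$\Theta\!\left(\frac{\rho^{5/2}\,\Delta\,B_2^3}{\lambda^{3/2}\,\epsilon^5}\right).$$

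*For fixed $0<a\le1$, the worst-case complexity over norms with prox constant at most $\epsilon^{-a}$ is of order $\epsilon^{-4-a}$.*

*Remark.* Every finite-dimensional normed space embeds into some $\ell_\infty^m$ with distortion at most $2$, and supergradients extend by the Hahn–Banach theorem. So the $\Omega(1/\epsilon^5)$ bound also holds in the $\ell_\infty$ norm, with $Y$ contained in a subspace and $m$ possibly exponential. Theorem 3 does not address the term of (2) that involves $\kappa_1$. It also does not cover prox constants below $C\ln\kappa_0$.

## References

[1] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[2] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[3] D. Davis and B. Grimmer. Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems. *SIAM Journal on Optimization*, 2019.

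[4] S. Hoda, A. Gilpin, J. Peña, and T. Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. *Mathematics of Operations Research*, 2010.

[5] Q. Hu, Q. Qi, Z. Lu, and T. Yang. Single-loop stochastic algorithms for difference of max-structured weakly convex functions. arXiv:2405.18577, 2024.

[6] A. Juditsky and Y. Nesterov. Primal-dual subgradient methods for minimizing uniformly convex functions. arXiv:1401.1792, 2014.

[7] H. Li, Y. Tian, J. Zhang, and A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. In *NeurIPS*, 2021.

[8] T. Lin, C. Jin, and M. I. Jordan. Two-timescale gradient descent ascent algorithms for nonconvex minimax optimization. arXiv:2408.11974, 2024.

[9] H. Namkoong and J. Duchi. Stochastic gradient methods for distributionally robust optimization with f-divergences. In *NIPS*, 2016.

[10] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.

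[11] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] H. Rafique, M. Liu, Q. Lin, and T. Yang. Non-convex min-max optimization: Provable algorithms and applications in machine learning. arXiv:1810.02060, 2018.

[13] N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. In *NIPS*, 2011.

[14] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.

[15] Q. Wu, Z. Gu, and J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.

[16] Y. Yan, Y. Xu, Q. Lin, W. Liu, and T. Yang. Sharp analysis of simple restarted stochastic gradient methods for min-max optimization. 2019.

[17] Y. Yan, Y. Xu, Q. Lin, W. Liu, and T. Yang. Optimal epoch stochastic gradient descent ascent methods for min-max optimization. arXiv:2002.05309, 2020.

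[18] S. Zhang, Q. Wu, and J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206, 2026.

[19] S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, and N. He. The complexity of nonconvex-strongly-concave minimax optimization. In *UAI*, 2021.

[20] Q. Zhou. Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877, 2026.

## A Proofs for Section 3

**Proof of Lemma 1.** Let $h_0$ be the function in Definition 2. Then $R^2h_0((\cdot-y)/R)$ is $1$-strongly convex with range at most $\Lambda R^2$.

For the other bound, note that $-f(x_0,\cdot)/\lambda$ is $1$-strongly convex and $(B_2/\lambda)$-Lipschitz on $Y$. The class of such functions is therefore nonempty, and it is determined by $Y$, the norm and $B_2/\lambda$. Fix any member. Its range on $Y\cap\mathcal B(y,R)$ is at most $2RB_2/\lambda$. ∎

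**Proof of Lemma 2.** Write $T=T_s$ and $e=e_s$. Consider one player, with a feasible set of radius $R$, a prox-function of range at most $H$, loss vectors $g_t$ of dual norm at most $G$, and step size $\eta=\sqrt{H/T}/G$.

Strong convexity makes consecutive iterates $z_t$ differ by at most $\eta G$. The be-the-leader inequality then gives, for all feasible $z$,

$$\sum_t\langle g_t,z_t-z\rangle\le H/\eta+\eta G^2T=2G\sqrt{HT}.$$

Let $\bar g_t$ be the conditional mean of $g_t$. As in [10], run the same scheme on the vectors $\bar g_t-g_t$, with $2G$ in place of $G$, and call its iterates $\tilde z_t$. Then $\sum_t\langle\bar g_t-g_t,\tilde z_t-z\rangle\le4G\sqrt{HT}$ for all feasible $z$.

The terms $\langle\bar g_t-g_t,z_t-\tilde z_t\rangle$ are martingale differences bounded by $4GR$. By Azuma's inequality, with probability at least $1-\delta_s/2$,

$$\max_z\frac1T\sum_t\langle\bar g_t,z_t-z\rangle\le6G\sqrt{H/T}+4GR\sqrt{2\ln(2/\delta_s)/T}.$$

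For $x$ we have $(G,R,H)=(3B_1,\,2\sqrt{e/\rho},\,2e/\rho)$. For $y$, Lemma 1 gives $(G,R,H)=(B_2,\,2\sqrt{e/\lambda},\,4e\Lambda_s/\lambda)$. By convexity and concavity, the quantity in the lemma is at most the sum of the two bounds. That sum is at most

$$12\sqrt{e/T}\,\Big[b_1+b_2\sqrt{\Lambda_s}+(b_1+b_2)\sqrt{\ln(2/\delta_s)}\Big]\le e/2,$$

by the Cauchy–Schwarz inequality and the choice of $T_s$. ∎

**Proof of Lemma 3.** For $z=(x,y)$ and $z'=(x',y')$, let $Q(z,z')=\hat f(x,y')-\hat f(x',y)$. Then $Q(z,z')=-Q(z',z)$. Let $z'$ maximize $Q(z^{s+1},\cdot)$ over $U\times V$. By strong concavity,

$$\tfrac\rho2|x'-x^s|^2+\tfrac\lambda2\|y'-y^s\|^2\le Q(z^{s+1},z')+Q(z^s,z^{s+1})\le\tfrac32e_s .$$

So $z'$ lies strictly inside both balls of stage $s$. By concavity, it maximizes $Q(z^{s+1},\cdot)$ over all of $\hat X\times Y$. ∎

**Proof of Theorem 1.** At any pair, strong convexity, strong concavity and the gradient bounds give

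$$\mathrm{Gap}\le\max_{a}\big(3B_1a-\tfrac\rho2a^2\big)+\max_{a}\big(B_2a-\tfrac\lambda2a^2\big)=e_1 .$$

Since $\sum_s\delta_s\le\hat\delta$, Lemmas 2 and 3 give the accuracy claim by induction.

For the cost, $e_s\ge2^{S-s}\hat\epsilon$ and $\Lambda_s\le\min\{\Lambda,b_2/\sqrt{\hat\epsilon}\}$. Also $\ln(2/\delta_s)\le\ln(2/\hat\delta)+S-s+1$. Rounding at most doubles $T_s$, and summing over $s$ gives the bound. ∎

**Proof of Theorem 2.** The function $\psi$ is $\rho$-weakly convex and $B_1$-Lipschitz. Let $z_j$ minimize $\psi_j=\psi+\rho|\cdot-\bar x_j|^2$ over $X$. Then $\rho|z_j-\bar x_j|^2\le B_1|z_j-\bar x_j|$, so $z_j\in\hat X$.

By Theorem 1, with probability at least $1-\delta$ we have, for all $j$,

$$\psi_j(\bar x_{j+1})\le\psi_j(z_j)+\hat\epsilon\le\psi(\bar x_j)+\hat\epsilon .$$

Summing over $j$ shows that the selected index satisfies $\rho|\bar x_{j+1}-\bar x_j|^2\le\Delta/J+\hat\epsilon\le2\hat\epsilon$. Strong convexity of $\psi_j$ gives $\rho|\bar x_{j+1}-z_j|^2\le2\hat\epsilon$. Hence $|z_j-\bar x_j|\le\epsilon/(2\rho)$.

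Since $2\rho(\bar x_j-z_j)\in\partial\psi(z_j)$, the output is nearly $\epsilon$-stationary. The bound (2) follows from $b_1^2/\hat\epsilon=288\kappa_1$, $b_2^2/\hat\epsilon=32\kappa_2$ and $J\le33\kappa_0$. ∎

## B Proofs for Section 4

**Proof of Lemma 4.** The operators $E_m-E_{m+1}$ are mutually orthogonal projections that sum to the identity. Also,

$$A=\mathrm{Id}-\sum_{m=1}^pc_mE_m,\qquad c_m=2^{-(m-1)/3}-2^{-m/3},\qquad\sum_mc_m<1.\tag{5}$$

(i) We first prove a dyadic form of the classical Sobolev inequality. For $t\in\mathbb R^k$, let $t^{(m)}=(E_m-E_{m+1})t$ and $a_m=2^{-m/6}|t^{(m)}|$. Then $\langle At,t\rangle=|a|^2$.

The vector $t^{(m)}$ is constant on blocks of length $2^m$, so $\|t^{(m)}\|_\infty\le2^{-m/3}a_m$. For $m_1,m_2\le m_3$, the Cauchy–Schwarz inequality gives

$$\sum_i|t^{(m_1)}_it^{(m_2)}_it^{(m_3)}_i|\le a_{m_1}a_{m_2}a_{m_3}\,2^{-(m_3-m_1)/6}\,2^{-(m_3-m_2)/6}.$$

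Summing and applying Young's convolution inequality,

$$\|t\|_3^3\le3\|a\|_\infty\sum_{m_3}\Big(\sum_{m\le m_3}2^{-(m_3-m)/6}a_m\Big)^2\le3(1-2^{-1/6})^{-2}|a|^3 .$$

Thus $\|t\|_3^2\le40\langle At,t\rangle$, which proves strong convexity.

On the cube, (5) gives $\|At\|_\infty\le2$, so $\|At\|_{3/2}\le2K$. Every $\ell\in\mathcal L$ has $\|\ell\|_{3/2}\le(4k)^{2/3}\le3K$. This proves the Lipschitz bound.

(ii) We have $0\in\mathcal L$ and $\langle A\mathbf 1,\mathbf 1\rangle=K$. Also $\langle\ell,\mathbf 1\rangle\le(4k)^{2/3}\le3K$ for $\ell\in\mathcal L$.

(iii) Let $q\ge1$. The entry $(E_mt)_{j+q}$ can be nonzero only if $2^m\ge q+2$. So (5) gives $|(At)_{j+q}|\le2^{1/3}(q+2)^{-1/3}$. Consequently

$$|(At)_{j+q}|\le1,\qquad\sum_{i=j+1}^{j+q}|(At)_i|\le2q^{2/3}.$$

Let $\ell\in\mathcal L$ attain the maximum at $t$. Define

$$\ell'_i=\ell_i\ \ (i<j),\qquad\ell'_j=-\sum_{i<j}\ell_i,\qquad\ell'_i=-(At)_i\ \ (i>j).$$

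The constraints of $\mathcal L$ with index below $j$ are unchanged. At index $j$ the partial sum of $\ell'$ is zero, so the left side equals that of $\ell$ at index $j-1$. It is therefore at most $4(j-1)$. At index $j+q$ the left side is at most $4(j-1)+q+2^{3/2}q\le4(j+q)$. Hence $\ell'\in\mathcal L$.

Finally, $\langle\ell',t\rangle=\langle\ell,t\rangle$ and $\langle At+\ell',h\rangle=0$. So

$$\mathcal R(t+h)\ge\tfrac12\langle At,t\rangle+\langle At,h\rangle+\langle\ell',t+h\rangle=\mathcal R(t).\qquad∎$$

**Proof of Lemma 5.** By Lemma 4, $\varphi$ is $\frac1{40}$-strongly convex and $5K$-Lipschitz in $\|\cdot\|$. The norm is monotone in the absolute values of the coordinates. So each $\varphi_j$ has the same two properties in its $j$ variables. We also have $0=\varphi_0\le\varphi_j\le\varphi$. Parts (ii) and (iii) of Lemma 4, applied group by group, give

$$\varphi_j(t_1,\dots,t_j)=\varphi(t)\quad\text{whenever }t_i=0\text{ for all }i\ge j.\tag{6}$$

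(i) Split $w_i=t_iu_i+w_i^\perp$. The $i$-th summand of $P$ is $|w_i^\perp|^2$ plus a convex nonnegative function of $t_i$, which equals $t_i^2$ for $|t_i|\le\frac1{2n}$. In particular, $P$ is convex and nonnegative.

If $\Phi_j$ is active at $w$, then $\Phi_j\ge\Phi_n$. This implies $\sum_{i>j}|t_i|\le\frac1{4n}$, so $|t_i|<\frac1{2n}$ for all $i>j$ on a neighborhood of $w$.

Write a direction as $h=h'+h''$, where $h'$ consists of the components along $u_1,\dots,u_j$. On that neighborhood, $\varphi_j$ contributes curvature at least $\frac1{40}\|h'\|^2$. The function $P$ contributes at least $\frac2r\sum_i|h_i''|^2\ge2\|h''\|^2$. So $P+\Phi_j$ is $\frac1{80}$-strongly convex there.

Near $w$, $F$ is the maximum of the pieces active at $w$. Hence $F$ is locally $\frac1{80}$-strongly convex. Convexity along a segment is a local property, so $F$ is $\frac1{80}$-strongly convex on $W$.

Each block of $\nabla P$ has Euclidean norm at most $2/r$, so (3) gives $\|\nabla P\|_*\le2K$. The two parts of $\Phi_j$ contribute at most $5K$ and $1$. This proves the subgradient bound.

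We have $F\ge P+\Phi_0\ge0$ and $F(0)=0$, so $F\le8K\cdot k^{1/3}=8k$. Finally, $P(u)\le1$ and $\Phi_j(u)\le4K+1$, so $F(u)\le6K$.

(ii) We treat the last statement as the case $j=0$. Let $t^\circ$ be $t$ with its coordinates $i\ge j$ set to zero. Then $\|t-t^\circ\|\le k^{1/3}\sigma$. By (6) and the Lipschitz bounds, for $i>j$,

$$\varphi_i(t)\le\varphi(t)\le\varphi(t^\circ)+5k\sigma=\varphi_j(t^\circ)+5k\sigma\le\varphi_j(t)+10k\sigma .$$

It follows that

$$\Phi_i-\Phi_j\le10k\sigma-\frac1n\Big(\frac1{4n^2}-\sigma\Big)<0 .$$

So only $\Phi_0,\dots,\Phi_j$ can be active, both before and after the replacement. These pieces involve only $u_1,\dots,u_j$. For $i>j$, the $i$-th summand of $P$ equals $|w_i|^2$ near $w$. For $j\ge1$ and $i>j$ we have $t_i+3\sigma i>t_j+3\sigma j$, which gives the claim for $\nu$. ∎

**Proof of Lemma 6.** Take two points $(\pi,y)$ and $(\pi',y')$. Multiply the strong subgradient inequality for $h_l$ by $\pi_l'$ and rearrange:

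$$\pi'_lh_l(w'_l)\ge\pi_lh_l(w_l)+(\pi'_l-\pi_l)\big(h_l(w_l)-\langle p_l,w_l\rangle\big)+\langle p_l,y'_l-y_l\rangle+\tfrac\mu2\pi'_l\|w'_l-w_l\|^2 .$$

Let $a_1=\sum_l\pi'_l\|w'_l-w_l\|$ and $a_2=b\|\pi'-\pi\|_1$. By the Cauchy–Schwarz inequality, the last terms sum to at least $\frac\mu2a_1^2$. The Hessian of $\Omega$ satisfies $\sum_lh_l^2/(\pi_l+\frac1N)\ge\frac12\|h\|_1^2$, so $b^2\Omega$ contributes at least $\frac14a_2^2$.

Since $y'_l-y_l=\pi'_l(w'_l-w_l)+(\pi'_l-\pi_l)w_l$, the distance between the two points is at most $a_1+2a_2$. Moreover,

$$\tfrac\mu2a_1^2+\tfrac14a_2^2\ge\tfrac\mu{20}(a_1+2a_2)^2 .$$

The strong subgradient inequality thus holds at every point, which proves both claims. ∎

We record two bounds on $\Omega$. Let $\mathrm{Ent}(\pi)=-\sum_l\pi_l\ln\pi_l$. Then

$$-\mathrm{Ent}(\pi)-\ln N\le\Omega(\pi)\le2-\ln N.\tag{7}$$

The first inequality follows from superadditivity of $z\ln z$. The second follows by evaluating the convex function $\Omega$ at a vertex.

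**Proof of Lemma 7.** *Primal constants.* A nonnegative function $g$ on $\mathbb R$ with $|g''|\le C$ satisfies $g'^2\le2Cg$. Applying this to $\omega$ and $1-\omega$ gives $|\nabla D_l|^2\le CD_l$. Now

$$\nabla^2\Gamma_l=\chi'(D_l/L)\,\nabla^2D_l+L^{-1}\chi''(D_l/L)\,\nabla D_l\nabla D_l^\top .$$

The matrix $\nabla^2D_l$ is diagonal and bounded. The second term vanishes unless $D_l\le2L$. Hence $\nabla^2\Gamma_l$ has operator norm at most $C$, and $\nabla_s^2g_l$ has operator norm at most $CK$.

The Hessian of $f_0$ is tridiagonal with entries at most $CK$ in absolute value. Every partial derivative of $f$ in $s$ is at most $CK$ in absolute value. This gives $\rho^\circ$ and $B_1^\circ$.

We have $f_0(0)=0$ and $f_0\ge-CKN$. The dependence of $g_l$ on $s$ is through terms bounded by $CKL$. This gives $\Delta^\circ$.

*Dual constants.* The function $\nu_l$ is concave, $\zeta_l$ is convex, and $\omega,\beta\ge0$. So $-g_l(s,\cdot)$ is $\frac1{80}$-strongly convex, and Lemma 6 gives $\lambda^\circ$.

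By Lemma 5 and (3), the canonical supergradients of $g_l(s,\cdot)$ have dual norm at most $CK\sqrt r$. Also $|g_l|\le8k+CKL$ and $|\partial_l\Omega|\le2+L$. So each $\pi_l$-part in Lemma 6 is at most $C(k\sqrt r+KL)$ in absolute value.

The dual norm on $Y$ is the maximum of the dual norms of the $y_l$-parts and of the absolute $\pi_l$-parts divided by $k^{1/3}$. Since $L\le k^{1/3}\sqrt r$, it is at most $CK\sqrt r$.

*Prox constant.* The norm is an $\ell_1$-sum of $2N$ normed spaces. By (3), each has a Hilbert norm $|\cdot|_H$ with $\|\cdot\|^2\le|\cdot|_H^2\le k^{1/3}\|\cdot\|^2$. Apply Lemma 6 to their $2N$ unit balls, with $b=1$ and $h_l=\frac12|\cdot|_H^2$. Then minimize the resulting function over the simplex variable.

This gives a lower semicontinuous $\frac1{10}$-strongly convex function on the unit ball of the sum. By (7), its range is at most $\frac12k^{1/3}+\ln(2N)+2$. ∎

**Proof of Lemma 8.** The maximizer in (4) is unique and $\nabla_xf$ is continuous. By Danskin's theorem, $\psi$ is differentiable, and its gradient is $\nabla_xf$ at the maximizer. Write $\partial_i\psi$ for its derivative in $s_i$.

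Suppose some $z\in X$ has $|z-x|\le\epsilon^\circ/\rho^\circ$ and $\mathrm{dist}(0,\partial\psi(z))\le\epsilon^\circ$. From now on $s=s(z)$, so $|s_N|<1$.

There is $\tau\ge0$ with $|\nabla\psi(z)+\tau z|\le\epsilon^\circ$, and $\tau=0$ unless $|z|=R_X$. The choice of $R_X$ gives $\tau\le\epsilon^\circ/2$. Taking the component along $v_i$,

$$\partial_i\psi\ge-2\epsilon^\circ=-K/20\qquad\text{whenever }s_i\le2.\tag{8}$$

Each summand of $f_0$ is nonincreasing in every $s_i$. The terms $\pi_lg_l$ together contribute at most $C_1K$ to $\partial_i\psi$. Therefore $\partial_i\psi\le-K$ in each of two cases:

- $s_i\in(-\infty,-1]\cup[1,2]$;
- $|s_i|<1$ and $s_{i+1}>2$.

Both cases contradict (8). Hence there is $m\le N$ with $s_i>2$ for $i<m$ and $|s_i|<1$ for $i\ge m$. At this point every $\omega'(s_i)$ vanishes, and $D_l=|l-m|$.

Let $(\pi,y)$ be the maximizer. Then

$$\partial_m\psi\le-\tfrac K4\,\pi_m\zeta_m(w_m).\tag{9}$$

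We bound $\Psi=(\psi-f_0)/K$ from both sides.

For a lower bound, put all the weight on chain $m$ and take $w_m=(u_{m,1},\dots,u_{m,n})$. Lemma 5 and (7) give

$$\Psi\ge-6+20-1+(\ln N-2)=11+\ln N .$$

For an upper bound, let $d_l=\min\{|l-m|,L\}$. For $l\ne m$ we have $\Gamma_l\ge d_l\ge1$, so $g_l/K\le40-42d_l\le-2d_l$. Also $g_m/K\le20(t+3n\sigma)$, where $t=\langle u_{m,n},w_{m,n}\rangle$. By (7) and the Gibbs variational inequality,

$$\Psi\le20\pi_m(t+3n\sigma)+\ln N+\ln\sum_le^{-2d_l}.$$

The last sum is at most $1+\frac2{e^2-1}+\frac1N\le e$.

Comparing the two bounds gives $\pi_m(t+3n\sigma)\ge\frac12$. Hence $\pi_m\zeta_m(w_m)\ge\frac12-(3n+2)\sigma\ge\frac14$. By (9), $\partial_m\psi\le-K/16$, which contradicts (8). ∎

**Proof of Lemma 9.** List the $M$ hidden vectors in the order

$$u_{1,1},\dots,u_{1,n},v_1,\ u_{2,1},\dots,u_{2,n},v_2,\ \dots,\ v_N .$$

A query assigns a *probe* to each of them: $w_{l,i}$ to $u_{l,i}$, and $x_l$ to $v_l$. Every probe has norm at most $R_X$. Call the query *$q$-blind* if each hidden vector in position $q$ or later has inner product at most $\sigma$ in absolute value with its probe.

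We claim that the answer to a $q$-blind query does not change when the hidden vectors after position $q$ are replaced by $0$. Suppose position $q$ holds $u_{l,j}$ or $v_l$. Then $|s_i|\le\sigma$ for all $i\ge l$, so $\xi$ and $\omega$ vanish near these $s_i$. We check the terms of (4) in turn.

- The functions $f_0$ and $\Gamma_1,\dots,\Gamma_N$ are locally independent of $s_l,\dots,s_N$.
- The remaining terms of chains before $l$ involve only earlier hidden vectors.
- In each chain $l'>l$, the factors $\omega(s_{l'-1})$ and $\zeta_{l'}$ vanish locally. The last statement of Lemma 5(ii) applies to $F_{l'}$.
- In chain $l$, nothing is replaced if position $q$ holds $v_l$. Otherwise $\zeta_l$ vanishes locally, and Lemma 5(ii) applies to $F_l$ and $\nu_l$.

This proves the claim.

Now fix the randomness of the algorithm, and regard its output as one more query. Consider a simulated run in which query $q$ is answered with the hidden vectors after position $q$ replaced by $0$. In this run, query $q$ depends only on the first $q-1$ hidden vectors.

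For a uniform unit vector $u\in\mathbb R^d$ and a fixed $a$ with $|a|\le R_X$,

$$\Pr(|\langle u,a\rangle|>\sigma)\le2e^{-d\sigma^2/(2R_X^2)}.$$

A union bound over at most $M^2$ pairs shows that, with probability at least $9/10$, query $q$ is $q$-blind for every $q$. On this event the simulated and real runs coincide, by the claim and induction. The output has index at most $M$, so it satisfies $|s_N|\le\sigma$. ∎

**Proof of Theorem 3.** We may rescale the values of $f$, the variable $x$ and the norm on $Y$ so that $(\rho^\circ,\epsilon^\circ,\lambda^\circ)$ become $(\rho,\epsilon,\lambda)$. These scalings preserve near-stationarity, the prox constant and the three ratios $\kappa_0,\kappa_1,\kappa_2$.

By Lemma 7, there is a universal $C_2\ge1$ such that the instance (4) has

$$\kappa_0^\circ\le C_2N,\qquad\kappa_1^\circ\le C_2N,\qquad\kappa_2^\circ\le C_2Kr,$$

and prox constant at most $C_2(k^{1/3}+\ln N)$.

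Let $\theta=\min\{\Lambda,\sqrt{\kappa_2}\}$ and $N=\lfloor\kappa_0/C_2\rfloor$. Let $k$ be the largest power of two with $k^{1/3}\le\theta/(2C_2)$, and let $r=\lfloor\kappa_2/(C_2K)\rfloor$. If the constant $C$ in the theorem is large enough, then $k$ exists and

$$N\ge3,\qquad r\ge1,\qquad Kr\ge\frac{\kappa_2}{2C_2},\qquad k^{1/3}\ge\frac\theta{4C_2},\qquad\ln N\le\min\Big\{\sqrt{Kr},\frac\theta{2C_2}\Big\}.$$

Since $\kappa_0\le\kappa_1$, the rescaled instance satisfies Assumptions 1 and 2 with the given parameters. Its prox constant is at most $\Lambda$.

By Lemmas 8 and 9, an algorithm that succeeds with probability above $1/10$ must make at least

$$M\ge Nrk=N\cdot Kr\cdot k^{1/3}\ge c'\kappa_0\kappa_2\theta$$

queries, for a universal $c'>0$. Take $c=c'/2$. The dimension $d$ required by Lemma 9 is polynomial in $N$ and $n$, hence in $\kappa_0$ and $\kappa_2$. ∎
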